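# A short derivation of the optimal parameters of the preconditioned GSOR method for a class of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Hezari, Edalatpour and Salkuyeh found the optimal parameters and convergence factor of the preconditioned generalized successive overrelaxation (PGSOR) method for $(W+iT)u=b$, where $W$ is real symmetric positive definite and $T\neq0$ is real symmetric positive semidefinite. This note gives a short, self-contained proof of their theorem under the same hypotheses, including uniqueness of the optimal parameters. The relaxation parameter is forced by the sum and the product of the roots of one quadratic. The preconditioning parameter corresponds to the midpoint of an interval of angles.

**KEY WORDS:** complex symmetric systems; GSOR method; preconditioning; optimal parameters

## 1. INTRODUCTION

The subject of this note is the iterative solution of

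$$
(W+iT)u=b,\qquad u,b\in\mathbb C^n, \tag{1}
$$

where $W,T\in\mathbb R^{n\times n}$ are symmetric, $W$ is positive definite, and $T\ne0$ is positive semidefinite. These are the standing assumptions of [1], and they are in force throughout. With $u=x+iy$ and $b=p+iq$, system (1) becomes

$$
\begin{bmatrix}W&-T\\T&W\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}p\\q\end{bmatrix}. \tag{2}
$$

Salkuyeh, Hezari and Edalatpour [2] applied block overrelaxation to (2), with a real parameter $\alpha\neq0$. The resulting GSOR method has iteration matrix $\mathcal G_\alpha(S)$, where $S=W^{-1}T$ and

$$
\mathcal G_\alpha(X)=\begin{bmatrix}I&0\\ \alpha X&I\end{bmatrix}^{-1}\begin{bmatrix}(1-\alpha)I&\alpha X\\0&(1-\alpha)I\end{bmatrix}. \tag{3}
$$

In [1], the same authors first multiply (1) by $\omega-i$, with $\omega>0$. This replaces $W$ and $T$ by $\tilde W_\omega=\omega W+T$ and $\tilde T_\omega=\omega T-W$, and leads to the following scheme.

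**The PGSOR iteration method.** Starting from $x^{(0)},y^{(0)}\in\mathbb R^n$, solve for $k=0,1,\dots$

$$
\begin{cases}
\tilde W_\omega x^{(k+1)}=(1-\alpha)\tilde W_\omega x^{(k)}+\alpha\tilde T_\omega y^{(k)}+\alpha(\omega p+q),\\
\tilde W_\omega y^{(k+1)}=(1-\alpha)\tilde W_\omega y^{(k)}-\alpha\tilde T_\omega x^{(k+1)}+\alpha(\omega q-p).
\end{cases}
$$

Its iteration matrix is $\mathcal G_\alpha(\tilde S_\omega)$, where $\tilde S_\omega=\tilde W_\omega^{-1}\tilde T_\omega$.

The main result of [1], Theorem 2.4, identifies the pair $(\alpha,\omega)$ that minimizes the spectral radius of this matrix. The proof there has two parts. The best $\alpha$ is taken from [2, Theorem 2], where it is obtained by following the intersections of a moving line with a family of parabolas. The best $\omega$ is found by treating three ranges of $\omega$, with a separate discussion for singular $T$, and then solving a quadratic equation. The same value of $\omega$ reappears in the work of Wu and Li [3] on a related method, where it is again quoted from earlier work.

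The proof below replaces the first part by two one-line inequalities and the second by the subtraction formula for the tangent. It uses no result from [1], [2] or SOR theory. It also needs no explicit formula for the eigenvalues of the iteration matrix, no study of their dependence on $\alpha$, and no Schur–Cohn criterion.

Several ingredients are known. The optimal SOR parameter for a purely imaginary Jacobi spectrum, which is the content of Lemma 2.1, is classical; see Kredell [4] and Young [5, Chapter 6]. The square root used in its proof expresses the connection between two-cyclic SOR and two-step iterations (see Golub and Varga [6]), and equation (4) is a form of Young's eigenvalue relation. Bounding the spectral radius through a product of eigenvalues is Kahan's argument, and the observation that all roots have equal modulus at the optimum is standard; for both, see [5]. Angular parameters for (1) occur in the Euler-preconditioned and Euler-extrapolated methods [7, 8]. The contribution of this note is the short argument assembled from these ingredients.

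We write $\sigma(X)$ for the set of eigenvalues of $X$ and $\rho(X)$ for their largest modulus. Section 2 contains the proofs, Section 3 gives two examples, and Section 4 concludes.

## 2. OPTIMAL PARAMETERS OF THE PGSOR METHOD

We prove one lemma for each parameter.

**Lemma 2.1.** *Let $X\in\mathbb R^{n\times n}$ have real eigenvalues. Write $\rho(X)=\tan\gamma$ with $0\le\gamma<\pi/2$, and put $t=\tan(\gamma/2)$. Then, for every real $\alpha$,*

$$
\rho(\mathcal G_\alpha(X))\ge t^2,
$$

*with equality if and only if $\alpha=1-t^2$.*

*Proof.* Multiplying out (3) gives

$$
\mathcal G_\alpha(X)=\begin{bmatrix}(1-\alpha)I&\alpha X\\-\alpha(1-\alpha)X&(1-\alpha)I-\alpha^2X^2\end{bmatrix}=-H^2,
\qquad
H=\begin{bmatrix}0&I\\(\alpha-1)I&-\alpha X\end{bmatrix}.
$$

The equation $H\binom{x}{y}=z\binom{x}{y}$ says that $y=zx$ and $\big(z^2I+\alpha zX+(1-\alpha)I\big)x=0$. Hence the eigenvalues of $H$ are exactly the roots of the quadratics

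$$
z^2+\alpha\lambda z+(1-\alpha),\qquad\lambda\in\sigma(X), \tag{4}
$$

and $\rho(\mathcal G_\alpha(X))=\rho(H)^2$. By the double-angle formula, $(1-t^2)\rho(X)=2t$.

If $\alpha=1-t^2$, each quadratic (4) has discriminant $\alpha^2\lambda^2-4t^2\le0$. Its roots are therefore complex conjugates with product $t^2$, so $\rho(\mathcal G_\alpha(X))=t^2$.

Conversely, suppose that $\rho(\mathcal G_\alpha(X))\le t^2$. Take $\lambda\in\sigma(X)$ with $|\lambda|=\rho(X)$. Both roots of (4) have modulus at most $t$, so their product and their sum give

$$
|1-\alpha|\le t^2,\qquad |\alpha|\,\rho(X)\le2t=(1-t^2)\rho(X). \tag{5}
$$

The first inequality gives $\alpha\ge1-t^2$, and the second gives $\alpha\le1-t^2$. (If $\rho(X)=0$, then $t=0$ and the first alone gives $\alpha=1$.) Thus every $\alpha\neq1-t^2$ has $\rho(\mathcal G_\alpha(X))>t^2$. $\square$

The matrix $S$ is similar to $W^{-1/2}TW^{-1/2}$, which is symmetric, positive semidefinite and nonzero. So $S$ is diagonalizable with real eigenvalues, and its extreme eigenvalues satisfy $\mu_{\min}\ge0$ and $\mu_{\max}>0$. Put

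$$
\theta_{\min}=\arctan\mu_{\min},\qquad\theta_{\max}=\arctan\mu_{\max},
$$

$$
\varphi^*=\frac{\theta_{\max}+\theta_{\min}}2\in\Big(0,\frac\pi2\Big),\qquad
\delta=\frac{\theta_{\max}-\theta_{\min}}2\in\Big[0,\frac\pi4\Big).
$$

Each $\omega>0$ equals $\cot\varphi$ for exactly one $\varphi\in(0,\pi/2)$.

**Lemma 2.2.** *Let $W,T$ be as in (1), and let $\omega=\cot\varphi$ with $0<\varphi<\pi/2$. Then $\tilde S_\omega$ has real eigenvalues, and $\rho(\tilde S_\omega)=\tan\gamma(\varphi)$, where*

$$
\gamma(\varphi)=\max\{\theta_{\max}-\varphi,\ \varphi-\theta_{\min}\}=\delta+|\varphi-\varphi^*|<\frac\pi2 .
$$

*Proof.* Since $\tilde S_\omega=(\omega I+S)^{-1}(\omega S-I)$, its eigenvalues are

$$
\frac{\omega\mu-1}{\omega+\mu}=\frac{\tan\theta-\tan\varphi}{1+\tan\theta\tan\varphi}=\tan(\theta-\varphi),
\qquad \mu\in\sigma(S),\quad\theta=\arctan\mu. \tag{6}
$$

Here $|\theta-\varphi|<\pi/2$, so the modulus of (6) increases with $|\theta-\varphi|$. This distance is largest at $\theta_{\min}$ or $\theta_{\max}$. $\square$

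The two lemmas give the comparison with GSOR [1, Theorem 2.3] at once. It is not needed for the main theorem.

**Theorem 2.1.** *Let $W,T$ be as in (1), and let $\omega>0$. Then $\min_\alpha\rho(\mathcal G_\alpha(\tilde S_\omega))<\min_\alpha\rho(\mathcal G_\alpha(S))$ if and only if*

$$
\omega>\frac{1-\mu_{\min}\mu_{\max}}{\mu_{\min}+\mu_{\max}}. \tag{7}
$$

*Proof.* By the lemmas, the two minima are $\tan^2(\gamma(\varphi)/2)$ and $\tan^2(\theta_{\max}/2)$. Since $\varphi>0$, we have $\gamma(\varphi)<\theta_{\max}$ exactly when $\varphi<\theta_{\min}+\theta_{\max}$. Applying the cotangent, which is strictly decreasing on $(0,\pi)$, gives (7). $\square$

We now prove the main theorem [1, Theorem 2.4].

**Theorem 2.2.** *Let $W,T\in\mathbb R^{n\times n}$ be symmetric, with $W$ positive definite and $T\ne0$ positive semidefinite. Over all real $\alpha$ and all $\omega>0$, the spectral radius $\rho(\mathcal G_\alpha(\tilde S_\omega))$ has the unique minimizer*

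$$
\omega^*=\frac{1-\mu_{\min}\mu_{\max}+\sqrt{(1+\mu_{\min}^2)(1+\mu_{\max}^2)}}{\mu_{\min}+\mu_{\max}},
\qquad
\alpha^*=\frac2{1+\sqrt{1+\xi^2}}, \tag{8}
$$

*where*

$$
\xi=\rho(\tilde S_{\omega^*})=\frac{1-\omega^*\mu_{\min}}{\omega^*+\mu_{\min}}=\frac{\omega^*\mu_{\max}-1}{\omega^*+\mu_{\max}}. \tag{9}
$$

*The minimum is*

$$
\rho(\mathcal G_{\alpha^*}(\tilde S_{\omega^*}))=1-\alpha^*=\tan^2\frac{\theta_{\max}-\theta_{\min}}4. \tag{10}
$$

*Proof.* By Lemmas 2.1 and 2.2,

$$
\rho(\mathcal G_\alpha(\tilde S_\omega))\ \ge\ \tan^2\frac{\delta+|\varphi-\varphi^*|}2\ \ge\ \tan^2\frac\delta2,
$$

with equality throughout if and only if $\varphi=\varphi^*$ and $\alpha=1-\tan^2(\delta/2)$. So the unique minimizer is

$$
\omega^*=\cot\varphi^*,\qquad\alpha^*=1-\tan^2(\delta/2),
$$

and (10) holds.

It remains to rewrite these values without angles. Lemma 2.2 gives $\xi=\tan\delta$. Since $\delta=\varphi^*-\theta_{\min}=\theta_{\max}-\varphi^*$, equation (6) yields (9). The half-angle formulas give

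$$
\alpha^*=\frac2{1+\sec\delta},\qquad
\omega^*=\frac{1+\cos(\theta_{\min}+\theta_{\max})}{\sin(\theta_{\min}+\theta_{\max})}
=\frac{\sec\theta_{\min}\sec\theta_{\max}+1-\mu_{\min}\mu_{\max}}{\mu_{\min}+\mu_{\max}}.
$$

This is (8), because $\sec\theta=\sqrt{1+\tan^2\theta}$ on $[0,\pi/2)$. $\square$

The uniform bound of [1, Corollary 2.2] now needs no further estimate.

**Corollary 2.1.** *Under the hypotheses of Theorem 2.2,*

$$
\rho(\mathcal G_{\alpha^*}(\tilde S_{\omega^*}))<\tan^2\frac\pi8=\frac{\sqrt2-1}{\sqrt2+1}
\qquad\text{and}\qquad
\frac2{1+\sqrt2}<\alpha^*\le1 .
$$

*Proof.* Use $0\le\theta_{\max}-\theta_{\min}<\pi/2$ in (10). $\square$

**Remark 2.1.** In [1] the interval for $\alpha^*$ is stated as open. Its right endpoint must be included: by (10), $\alpha^*=1$ exactly when $\mu_{\min}=\mu_{\max}$, that is, when $T$ is a multiple of $W$.

**Remark 2.2.** When the spectrum of $S$ is unknown, [1] recommends $\omega=1$ and $\alpha=2/(1+\sqrt2)\approx0.828$. This choice can be analysed exactly. For $\omega=1$, equation (6) shows that all eigenvalues $\lambda$ of $\tilde S_1$ lie in $[-1,1]$. With $t=\sqrt2-1$ we have $\alpha=2t=1-t^2$, so (4) has discriminant $4t^2(\lambda^2-1)\le0$ and both its roots have modulus $t$. The convergence factor is therefore exactly $t^2=3-2\sqrt2\approx0.172$ for every system (1).

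## 3. EXAMPLES

The following examples illustrate the formulas and play no part in the proofs.

**Example 3.1** (see [1, Example 3.4]). Let $W=K+100I$ and $T=100I$, where $K$ is the five-point Dirichlet discretization of $-\Delta$ on the unit square with mesh size $h=1/17$. The extreme eigenvalues of $K$ are $8h^{-2}\sin^2(\pi h/2)\approx19.68$ and $8h^{-2}\cos^2(\pi h/2)\approx2292.32$. Hence $\theta_{\min}\approx0.0418$ and $\theta_{\max}\approx0.6960$, so $\varphi^*\approx0.3689$ and $\delta\approx0.3271$. Theorem 2.2 gives

$$
\omega^*\approx2.587,\qquad\alpha^*\approx0.973,\qquad\rho(\mathcal G_{\alpha^*}(\tilde S_{\omega^*}))\approx0.027.
$$

These agree with the values reported for the $16\times16$ grid in [1, Tables I and VI].

**Example 3.2.** Let $W=I$ and $T=\operatorname{diag}(0,\mu)$ with $\mu>0$. By (10), the optimal convergence factor is $\tan^2(\tfrac14\arctan\mu)$, which tends to $\tan^2(\pi/8)$ as $\mu\to\infty$. So the constant in Corollary 2.1 cannot be lowered.

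## 4. CONCLUDING REMARKS

For $W$ positive definite and $T\neq0$ positive semidefinite, the theorem of Hezari, Edalatpour and Salkuyeh reduces to two facts. The preconditioner shifts all the angles $\arctan\mu$, $\mu\in\sigma(S)$, by the same amount, so the best shift centres their range at zero. The two inequalities (5) then leave only one value for the relaxation parameter. The optimal convergence factor depends only on the width of that range, through formula (10).
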